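# Almost Optimal Two-Party Learning of Halfspaces and Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a known domain of $n$ points and a labeled sample split between two parties, we ask how many bits they must exchange to agree on a consistent classifier. For halfspaces in $\mathbb R^d$, we give a deterministic protocol that uses $O((d\log\log d+\log\log n)\log(n/d))$ bits. The known bounds were $O(d\log d\log n)$ and $\Omega(d\log(n/d))$. For an arbitrary class of VC dimension $d$, and hence for standard neural network architectures, we give a deterministic protocol that uses $O(d\log(n/d)(\log\log(n/d))^5)$ bits, where the known bound was $O(d\log^2 n)$. Both problems are thus resolved up to doubly logarithmic factors.

## I. Introduction

Take a set $U$ of $n$ points and a class of labelings of $U$ with VC dimension $d$. Alice and Bob each hold labeled examples from $U$, and some member of the class agrees with all of them. By Sauer's lemma, that member can be written down in $O(d\log(n/d))$ bits. Neither party knows it, however.

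We want to know whether a consistent classifier can be found with about this much communication. The general method is boosting [3], [4]; see also [5]. It exchanges $O(d\log n)$ examples, which take $O(d\log^2 n)$ bits.

For halfspaces, Braverman, Kol, Moran and Saxena [2] obtained $O(d\log d\log n)$ bits and a lower bound of $\Omega(d\log(n/d))$. Their protocol repeatedly transmits a *container*, a slightly enlarged copy of a halfspace, at $O(d\log d)$ bits each. They note the remaining factor $\log d$, and ask for better container bounds and for other classes with similar properties. We know of no later improvement to either upper bound.

This paper shows that the second factor $\log n$ is unnecessary for every VC class: it can be replaced by a power of $\log\log n$ (Theorem 4). For a single neuron, we also replace the factor $\log d$ by $\log\log d$ (Theorem 3). This costs an additive $\log\log n$ per round, which disappears with shared randomness. We do not remove the doubly logarithmic factors.

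Our starting point is the recursive sampler of Wu and Santhanam [1]. It restricts a hyperplane arrangement to a randomly chosen hyperplane and recurses, and so finds every chamber regardless of its volume. We use this recursion as an encoder. Alice describes a vector by the faces on which she recurses, at a cost that does not depend on the scales of its coordinates. Naming $d$ faces one at a time would cost $d\log d$ bits. In [1] a factor $d!$ is recovered because each chamber has many faces. We recover it by naming many faces at once. The general protocol applies a second recursion, over rounds.

Several other ingredients are borrowed. The reduction to separation, and the rule that the party with a light concept speaks, come from [2]. The reweighting is the multiplicative weights method [11]. Proposition 2 uses Postnikov's degree sequence argument [6], and bracketing a coordinate between two faces comes from vertical decompositions [7]. Section IV-B uses Dikin ellipsoids as in [9], the leverage argument of [8], and rejection sampling as in [10]. Proposition 4 is a version of an entropy bound of Rudelson and Vershynin [12].

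## II. Setup and Notations

We identify a labeling with its set of positive points. Both parties know $U$ and a class $\mathcal C\subseteq 2^U$. Either $\mathcal C$ has VC dimension at most $d$, or $U\subset\mathbb R^d$ and $\mathcal C$ consists of the halfspaces. Assume $n\ge4d$ and write $\lambda=\log(n/d)$. Logarithms are binary unless written $\ln$.

An object is *public* if both parties can compute it. Local computation is free.

**Problem.** Alice and Bob hold samples whose union is consistent with some $H\in\mathcal C$. How many bits suffice to make public a set $F\subseteq U$ that is consistent with both samples?

As in [2], $F$ need not belong to $\mathcal C$.

*Background.* In the *separation problem*, Alice holds a nonempty set $X$ of positive examples and Bob holds a nonempty set $Y$ of negative examples.

**Proposition 1** ([2]). *The problem reduces to at most two separation problems and $O(d\lambda)$ further bits.*

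*Proof.* Let $F_1$ contain Alice's positives and avoid Bob's negatives. Let $F_2$ contain Bob's positives and avoid Alice's negatives. If one of the sets to be separated is empty, that task is trivial.

Label $F_1\cap F_2$ positive, and label the complement of $F_1\cup F_2$ negative. Only Alice has examples in $F_1\setminus F_2$, and only Bob has examples in $F_2\setminus F_1$. Each party sends a concept consistent with its own sample, to be used on its region. ∎

It is enough to separate $X$ from $Y$ with at most $d$ errors, since the parties can then list the errors in $O(d\lambda)$ bits.

## III. Properties of maxima and averages

Let $a$ be an $M\times N$ matrix over $\mathbb R\cup\{-\infty\}$ with a finite entry in every row. For $y\in\mathbb R^N$, let $J_x(y)$ be the set of indices $i$ that maximize $a_{xi}+y_i$ in row $x$.

**Proposition 2.** *As $y$ varies, the tuple $(J_x(y))_x$ takes at most $\binom{M+2N}{N}^2$ values.*

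*Proof.* Let $h_x$ be the maximum in row $x$, and put $s_{xi}=h_x-a_{xi}-y_i\ge0$. Let $G$ be the bipartite graph of pairs with $s_{xi}=0$, and choose a maximal spanning forest $T$ of $G$. We claim that the degrees of $T$ determine $G$.

Suppose $y'$ gives $h',s',G',T'$, where $T'$ has the same degrees as $T$. Then
$$\sum_{T'}s-\sum_Ts=\sum_Ta-\sum_{T'}a=\sum_{T'}s'-\sum_Ts'.$$
The left side is nonnegative and the right side is nonpositive, so both vanish. Hence $T'\subseteq G$ and $T\subseteq G'$, and the two graphs have the same components. Along every edge of $T$ we have $h_x-h'_x=y_i-y'_i$. Thus $s=s'$ inside each component, and $G=G'$.

The row degrees of $T$ are positive and sum to at most $M+N$, which leaves at most $\binom{M+N}N$ choices. The column degrees have at most $\binom{M+2N}N$ choices. ∎

**Proposition 3.** *Let $\mu$ be a distribution on the rows and let $0<\theta<1$. There is a list of $2^{O(N\log(2/\theta))}$ vectors such that every $y$ has a listed $\hat y$ with $\mu\{x:J_x(y)\ne J_x(\hat y)\}\le\theta$.*

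*Proof.* Take a maximal list of vectors that pairwise disagree on mass greater than $\theta$, and let $P$ be its size. With positive probability, $m=\lceil(2/\theta)\ln P\rceil$ random rows distinguish all pairs. Proposition 2 gives $\ln P\le2N\ln(e(m+2N)/N)$, which implies the bound. ∎

The last property concerns the convex hull $\operatorname{conv}\mathcal C\subseteq[0,1]^U$ of the indicator functions. Its proof is in the Appendix.

**Proposition 4.** *Let $\mathcal C$ have VC dimension at most $d$, let $\mu$ be a distribution on $U$, and let $0<\varepsilon,\delta\le1/4$. Put $k=\lceil\log\log(16/\delta)\rceil$. There is a list $\mathcal P\subseteq\operatorname{conv}\mathcal C$ with*
$$\log|\mathcal P|=O\Big(\frac{dk^2}{\varepsilon^2}\log\frac1{\varepsilon\delta}\Big)$$
*such that every $f\in\operatorname{conv}\mathcal C$ has a $g\in\mathcal P$ with $\mu\{|f-g|>\varepsilon\}\le\delta$.*

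## IV. Communicating labelings

Section IV-A shows how to certify systems of difference inequalities with a constant number of bits per coordinate. Section IV-B reduces a single neuron to such systems. Both use shared randomness, which Theorem 3 removes. Section IV-C treats arbitrary classes.

### A. The recursive approach

Suppose Alice holds $y\in[-B,B]^N$, where $B$ is public. A *rule* consists of a head $j\in[N]$ and a vector $c\in\mathbb R^N$. It is *true* if
$$y_i\le y_j+c_i\qquad\text{for all }i\in[N].$$
Given a public, finitely supported distribution $\mu$ on rules, Alice wants to certify most of the true ones.

A random sample of true rules confines $y$ to a polyhedron. For a constant fraction of the coordinates, Alice names a face above $y$ and a face below it. The parties substitute the equations of these faces into every rule and recurse. If a substitution gives two inequalities with the same variable on the left, they keep the stronger one.

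> **Algorithm 1: RC$(\mu,\eta)$ (Recursive Certification)**
>
> 1. If $N=1$, accept exactly the rules with $c_1\ge0$ and stop.
> 2. Draw $M=\lceil20N/\eta\rceil$ rules. Alice announces which are true. For $i\ne j$, let $D_{ij}$ be the minimum of $2B$ and the constants $c_i$ of the true drawn rules with head $j$.
> 3. Alice sends the map $p$, where $p(i)$ is the first $j\ne i$ that minimizes $y_j+D_{ij}$.
> 4. Fix $A\subset[N]$ with $|A|\ge N/3$ and $p(A)\cap A=\emptyset$. In every rule, for each $i\in A$ other than its head, replace $y_i$ by $y_{p(i)}+D_{i,p(i)}$.
> 5. Draw $M$ fresh rules, rewritten as in Step 4. Alice announces which are true. For $i\notin A$ and $j\in A$, define $D'_{ij}$ from these rules as in Step 2.
> 6. Alice sends the map $q$, where $q(j)$ is the first $i\notin A$ that maximizes $y_i-D'_{ij}$. In every rule with head $j\in A$, replace $y_j$ by $y_{q(j)}-D'_{q(j),j}$.
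> 7. Run RC on the coordinates outside $A$, with the distribution of rewritten rules and parameter $0.9\eta$. Accept a rule if its rewritten form is accepted.

The set $A$ exists. The graph with edges $\{i,p(i)\}$ has at most $k$ edges on any $k$ vertices, so it is 3-colorable, and we take a largest color class.

**Theorem 1.** *Algorithm RC uses $O(N/\eta)$ bits, independently of $B$, and accepts only true rules. A rule drawn from $\mu$ is true but not accepted with probability at most $\eta$.*

*Proof.* By Proposition 2, each of $p$ and $q$ has at most $\binom{3N}N^2\le2^{6N}$ possible values. For $p$, we apply it to $-y$ and $-D$, with $-\infty$ on the diagonal. One level therefore costs $O(N/\eta)$ bits. The ratio $N/\eta$ is multiplied by at most $20/27$ at each level, so the total is also $O(N/\eta)$.

Step 4 replaces left sides by upper bounds. Step 6 replaces the head by a lower bound, and leaves the condition $c_j\ge0$ unchanged. Thus a rewritten rule implies the original, and only true rules are accepted.

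Suppose a fresh true rule becomes false in Step 4. Then, for some $i\ne j$, its value $y_j+c_i$ is strictly smaller than the corresponding value of every true drawn rule whose head is not $i$. By symmetry among $M+1$ independent rules, this has probability at most $1/(M+1)$ for each $i$.

Suppose it becomes false in Step 6, and has head $j\in A$. Then its value $\max_{i\notin A}(y_i-c_i)$ strictly exceeds that of every true rule with head $j$ drawn in Step 5. This has probability at most $1/(M+1)$ for each $j$.

The loss at this level is at most $2N/(M+1)\le0.1\eta$, and induction finishes the proof. ∎

### B. A random perturbation approach

Let $U\subset\mathbb R^d$ with $d\ge4$. Append a coordinate 1 to every point and pass to the span of $U$, which has dimension $N\le d+1$. For each of the finitely many halfspace labelings $H$, fix a vector $w$ such that $H=\{x:\langle w,x\rangle>0\}$ and no inner product is zero.

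A container must include all of $H$. We only require it to include each point of $H$ with high probability.

**Theorem 2.** *Fix $0<\eta<1/2$, and let $\mu$ be a public distribution on $U$. Using shared randomness, a party holding a halfspace $H$ can send $O_\eta(d\log\log d)$ bits that determine a set $C$ with*
$$\Pr[x\notin C]\le\eta\quad\text{for every }x\in H,\qquad\qquad\mathbb E\,\mu(C\setminus H)\le\eta.$$

The idea is to perturb $w$ symmetrically, so that every point keeps its sign with probability at least $1/2$. Alice sends the logarithms of the perturbed coordinates modulo a period of order $\log d$. Algorithm RC handles the integer parts that remain.

*Proof.* For a small constant $\theta$, we construct a set with $\Pr[x\notin C]\le1/2$ on $H$ and $\mathbb E\mu(C\setminus H)\le13\theta$. The theorem follows by taking the union of $k=\lceil\log(1/\eta)\rceil$ independent copies with $\theta=\eta/(13k)$. Whenever Alice reports failure below, we set $C=U$.

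*Step 1: a basis.* Let $S$ consist of $M=\lceil N/\theta^2\rceil$ public draws from $\mu$, together with a fixed basis contained in $U$. Put $M'=M+N$. Alice chooses a basis $x_1,\dots,x_N$ from $S$ that maximizes the absolute determinant of the vectors $x_i/|\langle w,x_i\rangle|$. She names it in $M'$ bits.

Write $x=\sum_i\alpha_i(x)x_i$, where the coefficients are public. Alice privately computes
$$z_i=\langle w,x_i\rangle,\qquad t_i(x)=\frac{\alpha_i(x)z_i}{|\langle w,x\rangle|},\qquad K=\sum_{x\in S}t(x)t(x)^T.$$
The vectors $t(x_i)$ are signed coordinate vectors. By maximality, any $N$ of the vectors $t(x)$, $x\in S$, have absolute determinant at most 1. In particular, their entries are at most 1 in absolute value. With the Cauchy–Binet formula, this gives
$$I\preceq K\preceq M'N\,I,\qquad\det K\le2^{M'}.\tag{1}$$

*Step 2: the perturbation.* Let $\xi\sim\mathcal N(0,K^{-1})$, and define $w'$ by $\langle w',x_i\rangle=z_i'=z_i(1+\xi_i)$. By symmetry,
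$$\Pr[\langle w',x\rangle<0]\le\tfrac12\qquad\text{for every }x\in H.\tag{2}$$

Now draw a fresh $x\sim\mu$ and put $\tau=t(x)^TK^{-1}t(x)$. The number $\tau/(1+\tau)$ is the leverage score of $t(x)$ when it is added to the vectors from $S$. Leverage scores do not depend on the basis, and they sum to $N$. Exchangeability of the $M+1$ draws therefore gives $\mathbb E[\tau/(1+\tau)]\le\theta^2$, and so $\Pr[\tau>\theta]\le2\theta$.

The relative change $\langle w'-w,x\rangle/|\langle w,x\rangle|=\langle t(x),\xi\rangle$ has variance $\tau$. If $\tau\le\theta$, it exceeds $1/2$ in absolute value with probability at most $4\theta$. Also $\|\xi\|^2\le N/\theta$, except with probability $\theta$. By (1), $\|t(x)\|^2\le M'N\tau$.

Hence, except with probability $7\theta$, the vectors $w$ and $w'$ give $x$ the same sign, and
$$\max_i|\alpha_i(x)z_i'|\le\Gamma\,|\langle w',x\rangle|,\qquad\Gamma=2\sqrt{M'N}\,\big(1+\sqrt{N/\theta}\big).\tag{3}$$

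*Step 3: the fractional parts.* Put $T=\theta^{-1}\ln(2N\Gamma)=O_\theta(\log d)$. Write
$$z_i'=g_i\,e^{Tm_i},\qquad m_i\in\mathbb Z,\quad1\le|g_i|<e^T.$$
By (1), the density of $\xi$ is at most $2^{M'/2}$ times the standard Gaussian density.

For a standard normal $\zeta$ with density $\varphi$, the sign and the logarithm of the absolute value of $1+\zeta$ have density $e^u\varphi(\pm e^u-1)=O(e^{-|u|})$. After any translation and reduction modulo $T\ge1$, this density is at most an absolute constant $c_0$. It follows that $(\operatorname{sign}g_i,\ln|g_i|)_i$ has density at most
$$\Lambda=2^{M'/2}(2c_0T)^N$$
with respect to the uniform distribution on $(\{\pm1\}\times[0,T))^N$.

Alice generates $g$ by rejection sampling from a public sequence of uniform candidates. She then draws $m$ from its conditional law given $g$, so that $w'$ has exactly the law of Step 2. The accepted index has mean $\Lambda$. She sends it if it is at most $\Lambda/\theta$, and otherwise reports failure. This costs $O_\theta(d\log\log d)$ bits.

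There are finitely many pairs $(w,S)$, so some public $B$ satisfies $\Pr[\|m\|_\infty>B]\le\theta$ for all of them. Alice also reports failure if $\|m\|_\infty>B$. In total, she reports failure with probability at most $2\theta$.

*Step 4: the integer parts.* Draw a public shift $s$ uniformly from $[0,T)$. Define the public numbers
$$a_{xi}=\Big\lfloor\frac{\ln|\alpha_i(x)g_i|+s}{T}\Big\rfloor,\qquad\beta_{xi}=\alpha_i(x)g_i\,e^{s-Ta_{xi}},$$
with $a_{xi}=-\infty$ and $\beta_{xi}=0$ when $\alpha_i(x)=0$. Then $|\beta_{xi}|<e^T$ and
$$\alpha_i(x)z_i'=\beta_{xi}\,e^{T(a_{xi}+m_i)-s}.$$
Let $E_x$ be the largest of these exponential factors. It is attained exactly on $J_x(m)$, and every other term has absolute value less than $E_x$. Therefore
$$\Big|\frac{\langle w',x\rangle}{E_x}-\sum_{i\in J_x(m)}\beta_{xi}\Big|<N.\tag{4}$$

Using Proposition 3, Alice names sets $\hat J_x$ that equal $J_x(m)$ outside $\mu$-mass $\theta$. Let $j=\min\hat J_x$. Since $m$ is integral, $J_x(m)=\hat J_x$ holds exactly when
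$$m_i\le m_j+a_{xj}-a_{xi}-\mathbf 1[i\notin\hat J_x]\quad\text{for all }i,$$
$$-m_i\le-m_j+a_{xi}-a_{xj}\quad\text{for all }i\in\hat J_x.$$
These are a rule for $m$ and a rule for $-m$, once absent or infinite constants are replaced by $2B$. The parties run RC with parameter $\theta$ for each of the two, on the distributions induced by $\mu$. This step costs $O_\theta(N)$ bits.

Exclude $x$ from $C$ if both of its rules are accepted and $\sum_{i\in\hat J_x}\beta_{xi}<-N$.

*Analysis.* Accepted rules are true, so (4) shows that every excluded point has $\langle w',x\rangle<0$. By (2), each $x\in H$ is excluded with probability at most $1/2$.

For the other bound, draw $x\sim\mu$. An index $i^*$ maximizing $|\alpha_i(x)z_i'|$ can be chosen independently of $s$, and it lies in $J_x(m)$. Since $\ln|\beta_{xi^*}|$ is uniform on $[0,T)$, we have $|\beta_{xi^*}|\ge2N\Gamma$ except with probability $\theta$.

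If this holds together with the event of Step 2, and $x\notin H$, then (3) gives $\langle w',x\rangle/E_x\le-2N$. By (4), the point is then excluded unless Alice reported failure, or $\hat J_x$ is wrong, or a true rule was not accepted. The exceptional events have total probability at most $(7+1+2+1+2)\theta=13\theta$. ∎

The sets of Theorem 2 may miss a few examples, so we cannot discard the points outside them as [2] does. We lower their weights instead.

**Theorem 3.** *Halfspaces on any $n$ points of $\mathbb R^d$, $d\ge4$, can be learned deterministically with $O((d\log\log d+\log\log n)\lambda)$ bits. With shared randomness, they can be learned without error using $O(d\lambda\log\log d)$ bits in expectation.*

*Proof.* We first remove the randomness from Theorem 2, taken with $\eta=1/400$. Fix $\mu$. By Hoeffding's inequality and a union bound over all pairs $(H,x)$, there is a public list of $O(d\log n)$ random seeds on which both guarantees hold on average, with $2\eta$ in place of $\eta$. So for every $H$ and every distribution $\nu$ on $H$, some listed seed gives
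$$\nu(U\setminus C)+\mu(C\setminus H)\le0.01.\tag{5}$$
Naming this seed costs $O(\log d+\log\log n)$ bits. With shared randomness, a fresh seed satisfies (5) with probability at least $1/2$, so naming the first good one costs $O(1)$ expected bits.

We now separate $X$ from $Y$. Let $u(x)$ and $v(x)$ count the sets sent so far by Alice and by Bob, respectively, that miss $x$. In each round, take $\mu(x)\propto2^{-u(x)-v(x)}$. Alice announces whether some halfspace $H\supseteq X$ has $\mu(H)\le1/2$.

- If so, she sends a set satisfying (5) for this $H$, with $\nu\propto4^u$ on $X$.
- If not, the complement of a separating halfspace contains $Y$ and has measure less than $1/2$. Bob picks any halfspace with these two properties and sends a set satisfying (5), with $\nu\propto4^v$ on $Y$.

Every set sent has $\mu(C)\le0.51$. After $R$ rounds,
$$\sum_U2^{-u-v}\le n(0.755)^R,\qquad\sum_X4^u\le n(1.03)^R,\qquad\sum_Y4^v\le n(1.03)^R.$$

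Let $F=\{x:u(x)\le R/8\}$. A misclassified example is a point of $X$ with $u>R/8$, a point of $Y$ with $v>R/8$, or a point with $u+v\le R/4$. Both $1.03\cdot2^{-1/4}$ and $0.755\cdot2^{1/4}$ are less than $0.9$, so there are at most $3n(0.9)^R$ such points. This is at most $d$ for some $R=O(\lambda)$. The parties list the errors and apply Proposition 1. ∎

**Remark 1.** The deterministic bound is $O(d\lambda\log\log d)$ whenever $n\le2^{2^d}$. For threshold functions on $\{0,1\}^d$ it gives $O(d^2\log\log d)$ bits, where [2] gives $O(d^2\log d)$.

### C. A protocol for arbitrary neural networks

We now assume only that $\mathcal C$ has VC dimension at most $d$. The parties will keep their concepts private. Alice collects concepts that contain $X$, and $u(x)$ counts those that miss $x$. Bob collects concepts that avoid $Y$, and $v(x)$ counts those that contain $x$. Thus
$$u=0\text{ on }X,\qquad v=0\text{ on }Y.$$

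They need approximations of $u$ and $v$ in order to choose further concepts. After $r$ choices the relevant mass is $2^{-\Theta(r)}$. The usual covering bound allows $O(dr)$ bits to describe one concept to this precision, or $O(dr^2)$ bits for all $r$ of them. Proposition 4 describes their *sum* for little more than the price of one.

Let $R=2^L$ be the least power of two with $R\ge10(\lambda+1)$. Put
$$\varepsilon=\frac1{30L},\qquad\delta_r=\frac{\varepsilon2^{-r}}4.$$
Suppose a party holds a sum of at most $r$ indicators, and the number of terms is public. To *publish* it under $\mu$ means to name a nonnegative function that is within $\varepsilon r$ of it outside $\mu$-mass $\delta_r$. Apply Proposition 4 to $\mathcal C$ or to its class of complements. For $r\le R$, publishing costs
$$O\big(dL^4(r+\log L)\big)\text{ bits}.\tag{6}$$

> **Algorithm 2: Block$(\mu,\ell)$**
>
> **Output:** private sums $u,v$ with $2^\ell$ terms in total.
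>
> 1. If $\ell=0$, Alice announces whether some $H\in\mathcal C$ contains $X$ and has $\mu(H)\le1/2$. If so, $u=\mathbf 1_{U\setminus H}$ and $v=0$. If not, Bob picks $H\in\mathcal C$ avoiding $Y$ with $\mu(H)>1/2$, and $u=0$, $v=\mathbf 1_H$. Stop.
> 2. Run Block$(\mu,\ell-1)$ to obtain $u_1,v_1$.
> 3. Publish $\tilde u_1,\tilde v_1$ under $\mu$, with $r=2^{\ell-1}$. Set $\mu'\propto\mu\,2^{-\tilde u_1-\tilde v_1}$.
> 4. Run Block$(\mu',\ell-1)$ to obtain $u_2,v_2$. Return $u_1+u_2$ and $v_1+v_2$.

Bob always has a choice in Step 1, because any separating concept qualifies.

**Lemma 1.** *For $\ell\le L$, put $c_\ell=0.4-3\varepsilon\ell$. The output of Block$(\mu,\ell)$ satisfies $\mathbb E_\mu2^{-u-v}\le2^{-c_\ell2^\ell}$.*

*Proof.* For $\ell=0$, the expectation is at most $3/4\le2^{-0.4}$.

For $\ell\ge1$, write $r=2^{\ell-1}$ and $c=c_{\ell-1}\in[0.3,0.4]$. Outside $\mu$-mass $2\delta_r$, the published sum is within $2\varepsilon r$ of $u_1+v_1$. By induction, the normalizing constant of $\mu'$ satisfies
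$$Z\le2^{(2\varepsilon-c)r}+2\delta_r.$$
Applying the induction hypothesis to the second call,
$$\mathbb E_\mu2^{-u-v}\le2^{2\varepsilon r}Z\,2^{-cr}+2\delta_r\le2^{2(2\varepsilon-c)r}+\varepsilon2^{-r}\le(1+\varepsilon)\,2^{2(2\varepsilon-c)r}.$$
Since $1+\varepsilon\le2^{2\varepsilon r}$, this is at most $2^{-(c-3\varepsilon)2r}$. ∎

**Theorem 4.** *Every class of VC dimension at most $d$ on $n$ points can be learned deterministically with $O(d\lambda\log^5\lambda)$ bits.*

*Proof.* Run Block$(\mu,L)$ with $\mu$ uniform on $U$. Alice then publishes $\tilde u$ with $r=R$, and we set $F=\{\tilde u\le R/10\}$.

Since $c_L=0.3$, Lemma 1 and Markov's inequality give $u+v\ge R/5$ outside mass $2^{-R/10}$. Also $|\tilde u-u|\le R/30$ outside mass $\delta_R\le2^{-R/10}$. At all other points, members of $X$ have $u=0$, and members of $Y$ have $u\ge R/5$. So $F$ makes at most $2n2^{-R/10}\le d$ errors, which the parties list.

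For each $r=1,2,4,\dots,R$, at most $R/r$ sums are published with parameter $r$. By (6), the total cost is
$$O\Big(R+\sum_r\frac Rr\,dL^4(r+\log L)\Big)=O(dRL^5).$$
Finally, $R=O(\lambda)$, and Proposition 1 applies. ∎

A linear threshold network with $W$ parameters and $k\ge2$ neurons has VC dimension $O(W\log k)$ [14]. A ReLU network of depth $D$ has VC dimension $O(WD\log W)$ [15]. Theorem 4 therefore learns these with $W\log k\cdot(\log n)^{1+o(1)}$ and $WD\log W\cdot(\log n)^{1+o(1)}$ bits, respectively.

The lower bound of [2] shows that $\Omega(d\lambda)$ bits are necessary for halfspaces on suitable domains. Hence the exponents of $d$ and $\log n$ in Theorem 4 are optimal. The exact order remains open.

**Conjecture 1.** *Halfspaces on any $n$ points of $\mathbb R^d$ can be learned with $O(d\log(n/d))$ bits.*

## Appendix: On the entropy of averages

We prove Proposition 4 by the splitting argument of [12]. Let $\mathcal P\subseteq\operatorname{conv}\mathcal C$ be a maximal family in which distinct members differ by more than $\varepsilon$ on mass greater than $\delta$. It is finite, and by maximality it has the required covering property. We may assume $P=|\mathcal P|\ge2$.

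By a Chernoff bound, there is a sample $S$ of $m=\lceil16\delta^{-1}\ln P\rceil$ points such that every pair differs by more than $\varepsilon$ on at least a $\delta/2$ fraction of $S$. Put $\gamma=\varepsilon/(4k)$, and call the multiples of $\gamma$ in $[0,1]$ *levels*.

*Splitting.* Let $\mathcal Q\subseteq\mathcal P$ have at least two members. Two independent uniform members are distinct with probability at least $1/2$. So at some $x\in S$, they differ by more than $\varepsilon$ with probability at least $\delta/4$.

Let $b$ be a median of $f(x)$ for uniform $f\in\mathcal Q$. One of the tails $f(x)>b+\varepsilon/2$ and $f(x)<b-\varepsilon/2$ has probability at least $\delta/16$. The cases are symmetric, so take the first.

Put $t_i=\Pr[f(x)>b+2i\gamma]$. Then $t_0\le1/2$ and $t_k\ge\delta/16\ge2^{-2^k}$. Hence $t_{i+1}\ge t_i^2$ for some $i<k$. Choose a level $s$ with $[s,s+\gamma]\subseteq[b+2i\gamma,\,b+2(i+1)\gamma]$, and let
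$$\mathcal Q_-=\{f\in\mathcal Q:f(x)\le s\},\qquad\mathcal Q_+=\{f\in\mathcal Q:f(x)\ge s+\gamma\}.$$
Both sets are nonempty. Since $\sqrt{1-t_i}+\sqrt{t_{i+1}}\ge1$,
$$\sqrt{|\mathcal Q_-|}+\sqrt{|\mathcal Q_+|}\ge\sqrt{|\mathcal Q|}.\tag{7}$$

*Counting.* Let $A\subseteq S$, and assign a level $s_z$ to each $z\in A$. Say that $\mathcal Q$ *shatters* this assignment if every choice between $f(z)\le s_z$ and $f(z)\ge s_z+\gamma$, for all $z\in A$, is realized by some $f\in\mathcal Q$. Let $\sigma(\mathcal Q)$ count the shattered assignments, including the empty one.

An assignment shattered by either $\mathcal Q_-$ or $\mathcal Q_+$ is shattered by $\mathcal Q$. One that is shattered by both cannot involve $x$. Its extension by $(x,s)$ is shattered by $\mathcal Q$, but by neither part. Therefore $\sigma(\mathcal Q)\ge\sigma(\mathcal Q_-)+\sigma(\mathcal Q_+)$, and induction with (7) gives $\sigma(\mathcal P)\ge\sqrt P$.

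If an assignment on $A$ is shattered, then for independent uniform signs $\epsilon_z$,
$$\frac{\gamma|A|}2\le\mathbb E\sup_{f\in\operatorname{conv}\mathcal C}\sum_{z\in A}\epsilon_zf(z)=\mathbb E\max_{H\in\mathcal C}\sum_{z\in A\cap H}\epsilon_z=O\big(\sqrt{d|A|}\big).$$
The last step is the standard Rademacher bound for a class of VC dimension at most $d$ [13]. Thus $|A|\le V$ for an integer $V=\Theta(d/\gamma^2)$.

There are at most $2m/\gamma$ pairs consisting of a sample point and a level, so
$$\sqrt P\le\Big(e+\frac{2em}{\gamma V}\Big)^V.$$
With $h=(\ln P)/V$, this reads $h\le2\ln\big(e+O(h/(\gamma\delta))\big)$. Hence $h=O(\log(1/(\gamma\delta)))=O(\log(1/(\varepsilon\delta)))$, which proves the proposition. ∎
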